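# One Noisy Bit Identifies the Effect of a Latent Treatment in Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variable (IV) methods for unstructured treatments first recover latent features from the observation and then estimate their effect. This requires the observation to determine the features. We show that the effect can be identified when such recovery is impossible. In our setting, an instrument linearly shifts a $d$-dimensional latent treatment, which is measured once through an unknown noisy channel. The first-stage error and the outcome error are arbitrarily dependent and have an unknown law. For a class of nonlinear effects that includes smooth neural networks with a nondegenerate critical point, we identify the latent dimension, the effect and the joint error law, up to a linear change of latent coordinates. For every such effect and in every dimension, a generic *binary* measurement suffices, whereas observing only the instrument and the outcome does not. For nonlinear mixing with additive noise of unknown law, no genericity is needed, and the mixing function and the noise law are identified too.

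## 1 Introduction

Regressing an outcome on a treatment gives a biased answer when both have a hidden common cause. An instrument, which moves the treatment and has no other connection to the outcome, can remove this bias. Two standard nonparametric constructions are two-stage least squares (2SLS; Newey & Powell, 2003) and control functions (Newey et al., 1999). Both require the treatment to be observed.

Often the treatment $Z$ is latent, and the data contain only an image or another record $X$ of it. Rep4Ex (Saengkyongam et al., 2024) and InfoIV (Anonymous, n.d.) use the instrument $A$ to learn an encoder that recovers $Z$ from $X$, and then apply a classical estimator. Their guarantees assume $X=g(Z)$ with $g$ injective. The related theory of von Kügelgen et al. (2025) also uses a deterministic decoder. The InfoIV paper, our starting point, leaves the noisy case open. In that case no encoder can return $Z$.

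Earlier work handles noise by using additional information. In nonlinear ICA, Khemakhem et al. (2020) take the law of the additive noise as known, and Hälvä et al. (2021) use temporal or spatial dependence. Under confounding, Adusumilli & Otsu (2018) and Vollmer et al. (2026) work with a known error mechanism, while Zhu et al. (2022) use two measurements with additive errors. Hu & Schennach (2008) allow an unknown injective channel, but need the outcome to be independent of the instrument given $Z$, which generally fails under confounding. The closest result is that of Schennach (2013). She identifies the model $Z=A+V$, $X=g(Z)+N$, $Y=f(Z)+\varepsilon$ when $f$ and $g$ are one-to-one and all three errors are independent, so that there is no confounding.

We treat confounding and an unknown channel together, with one measurement. The channel need not be injective in any sense. Under the regularity conditions of Section 3, we prove the following.

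- For every effect $f$ and every $d$, a generic bit $X\in\{0,1\}$ identifies the whole model (Corollary 4.5).
- For $d=1$, every bit works unless $P(X=1\mid Z=z)$ is an affine function of $f'(z)$ (Corollary 4.4). This exception cannot be removed (Proposition 5.1).
- The model $X=g(Z)+N$ is identified with $g$ and the law of $N$ both unknown (Corollary 4.6).

To our knowledge, these are the first identification results for a confounded, multivariate, continuous treatment measured once through an unknown channel.

The *key idea* is to compare the distribution of $Y$ given $A$ with the same distribution weighted by the measurement. Each is a blurred image of the graph of $f$, and the blur is the same unknown error law. It therefore cancels in a ratio of Fourier transforms. This cancellation is the cross-relation of multichannel blind deconvolution (Xu et al., 1995), and Schennach (2007) eliminates an error law in a similar way. Our contribution is to show that the ratio determines $f$ even though the channel is unknown. At high frequency, its leading term gives the mean measurement as a function of the *slope* of $f$, and the next two terms determine the *curvature* of $f$.

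Section 2 explains why the usual estimators fail. Section 3 defines the model, Section 4 gives the results, Section 5 gives counterexamples, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 Instrumental Variable Regression with a Noisy Treatment

Consider the scalar model $Z=A+V$, $X=Z+N$, $Y=f(Z)+\varepsilon$, where $V$ is Gaussian and $N\sim\mathcal N(0,\tau^2)$ is independent noise. The law of $(A,X)$ is also that of a noiseless model with first-stage error $V+N$. A method that learns from $(A,X)$ and is correct without noise therefore returns $X$, up to an affine map.

**Two-stage least squares.** Applied to $X$, 2SLS solves $\mathbb E[\hat f(X)\mid A]=\mathbb E[Y\mid A]$. If $f$ is the $\mathcal N(0,1+\tau^2)$ density, the $\mathcal N(0,1)$ density solves this equation exactly. The moment condition holds, but the estimated effect has the wrong height.

**Control functions.** This approach conditions on $V=Z-A$ to remove the confounding. Only $V+N$ can be computed, and conditioning on it fixes neither $V$ nor $Z$.

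Our argument instead uses the joint law of $(A,X,Y)$, so that the outcome helps to separate the two sources of noise.

## 3 Data Generative Process

We observe $(A,X,Y)$ from the structural causal model

$$
\mathcal S:\quad
\begin{cases}
Z:=MA+V,\\
X\sim K(\cdot\mid Z),\\
Y:=f(Z)+\varepsilon,
\end{cases}
\qquad A\perp\!\!\!\perp(V,\varepsilon),\qquad X\perp\!\!\!\perp(A,V,\varepsilon)\mid Z. \tag{1}
$$

Here $A\in\mathbb R^{d_A}$, $Z\in\mathbb R^d$ and $Y\in\mathbb R$. The channel $K$ is a Markov kernel into a measurable space $\mathcal X$. The dimension $d$, the matrix $M$, the function $f$, the channel and the law of $(V,\varepsilon)$ are unknown.

Model (1) has the linear first stage of Rep4Ex and of the control function version of InfoIV. We do not assume that $V$ is Gaussian, and the dependence between $V$ and $\varepsilon$ is unrestricted.

Fix a bounded measurable *feature* $b:\mathcal X\to\mathbb R^m$. Its *response* is

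$$k(z):=\int b(x)\,K(dx\mid z).$$

For a binary measurement we take $b(x)=x$, so that $k(z)=P(X=1\mid Z=z)$. For an image, $b$ can be the output of a fixed encoder, which need not invert anything.

### 3.1 Admissible Models

We say that a function *decays rapidly* if it is $O(|z|^{-n})$ as $|z|\to\infty$ for every $n$. We write $\partial_e$ for the derivative in direction $e$.

**Definition 3.1 (Network-type functions).** A function $h:\mathbb R^d\to\mathbb R$ belongs to $\mathcal F_d$ if:

1. it extends holomorphically, with bounded gradient, to a tube $\{z\in\mathbb C^d:|\operatorname{Im}z|<r\}$;
2. for every unit vector $e$ there is a constant $c_e$ such that $\partial_eh-c_e$ decays rapidly in some open cone of $\mathbb R^d$ containing $e$.

By Lemma A.1, this class contains all feed-forward networks with tanh, logistic, softplus, SiLU or GELU activations, of any depth and width. It also contains Gaussian radial basis networks.

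**Assumption 3.2.** We call a model (1) *admissible* if:

1. $M$ has rank $d$, and the support of $A$ has nonempty interior;
2. $(V,\varepsilon)$ has mean zero, and $\mathbb E\,e^{\delta(|V|+|\varepsilon|)}<\infty$ for some $\delta>0$;
3. $f$ and the components of $k$ belong to $\mathcal F_d$;
4. either $d=1$ and $f$ is not affine, or $d\ge2$ and $f$ has a critical point with invertible Hessian.

The support of $A$ may be arbitrarily small. A nondegenerate local optimum of the treatment satisfies item 4.

**Definition 3.3 (Linear identifiability).** An admissible model is *identified* if, for every admissible model $\tilde{\mathcal S}$ with the same law of $(A,b(X),Y)$, we have $\tilde d=d$ and there is an invertible matrix $L$ such that

$$\tilde M=LM,\qquad \tilde f(Lz)=f(z),\qquad \tilde k(Lz)=k(z),\qquad(\tilde V,\tilde\varepsilon)\overset{d}{=}(LV,\varepsilon). \tag{2}$$

The matrix $L$ only relabels the latent space and cannot be avoided. In particular, (2) determines the law of $Y$ under every intervention on $Z$.

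## 4 Identification without Recovering the Features

### 4.1 Responses Suitable for IV Regression

Near a point where $\nabla^2f$ is invertible, the slope $u=\nabla f(z)$ is a local coordinate. Let $z(u)$ be the local inverse and put

$$\varphi(u):=u\cdot z(u)-f(z(u)),\qquad \kappa(u):=k(z(u)),\qquad H(u):=\nabla^2f(z(u)). \tag{3}$$

Thus $\varphi$ is the local Legendre transform of $f$, with $\nabla\varphi(u)=z(u)$ and $H=(\nabla^2\varphi)^{-1}$. Summing over repeated indices and differentiating in $u$, define

$$
\begin{aligned}
D_1^H\kappa&:=\tfrac12H_{ij}\,\partial_{ij}\kappa,\\
D_2^H\kappa&:=\tfrac18H_{ij}H_{pq}\,\partial_{ijpq}\kappa+\tfrac13H_{pq}(\partial_qH_{ij})\,\partial_{ijp}\kappa+\tfrac14H_{pq}(\partial_{pq}H_{ij})\,\partial_{ij}\kappa .
\end{aligned}\tag{4}
$$

These operators act on each component of $\kappa$. We will show that two observationally equivalent models share $\kappa$, $D_1^H\kappa$ and $D_2^H\kappa$ on an open set. The next definition says that these functions determine $H$.

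**Definition 4.1.** Let $f$ and $k$ be smooth, let $\nabla^2f(z)$ be invertible, and put $u=\nabla f(z)$. The pair $(f,k)$ is *rigid at $z$* if the following holds. Whenever $\tilde\varphi$ is smooth near $u$, has invertible Hessian, and $\tilde H=(\nabla^2\tilde\varphi)^{-1}$ satisfies

$$D_1^{\tilde H}\kappa=D_1^H\kappa,\qquad D_2^{\tilde H}\kappa=D_2^H\kappa\qquad\text{near }u, \tag{5}$$

we have $\tilde H(u)=H(u)$. The response $k$ is *informative for $f$* if $(f,k)$ is rigid at a dense set of points.

**Theorem 4.2.** *An admissible model whose response is informative for $f$ is identified.*

The competing model is only required to be admissible. The second theorem shows that informative responses are abundant for every $f$. Let $j_z^nk$ denote the vector of derivatives of $k$ at $z$ of orders $0,\dots,n$.

**Theorem 4.3.** *Let $f$ and $k$ be smooth, let $\nabla^2f(z)$ be invertible, and put $u=\nabla f(z)$.*

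*(a) The pair is rigid at $z$ if the Hessians at $u$ of the components of $\kappa$ span the symmetric $d\times d$ matrices. This holds, whatever $f$ is, if the vectors $\partial_ik(z)$ and $\partial_{ij}k(z)$, $i\le j$, are linearly independent in $\mathbb R^m$.*

*(b) Let $m=1$ and $n=7d+1$. There is a nonzero polynomial $P_{f,z}$, depending only on $f$ and $z$, such that the pair is rigid at $z$ whenever $P_{f,z}(j_z^nk)\ne0$.*

In an admissible model $f$ is analytic, so $\nabla^2f$ is invertible on a dense open set. We use this in the three corollaries below.

### 4.2 A Single Bit

**Corollary 4.4.** *An admissible model with $d=m=1$ is identified unless $k=\alpha+\beta f'$ for constants $\alpha,\beta$.*

*Proof.* If $\kappa''$ vanishes on an interval, then $k=\alpha+\beta f'$ on an interval, and hence everywhere by analyticity. Otherwise Theorem 4.3(a) applies on a dense set, and Theorem 4.2 gives the claim. □

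For $d\ge2$, a scalar response is constant along hypersurfaces of the latent space. It nevertheless suffices. Let $\sigma$ be the logistic function, fix any $h\in\mathcal F_d$, and consider the channels

$$P(X=1\mid Z=z)=k_\theta(z):=\sigma\Big(h(z)+\sum_{j=1}^{W}c_j\tanh(w_j\cdot z+\beta_j)\Big),\qquad W\ge\binom{8d+1}{d},$$

with parameter $\theta=(c_j,w_j,\beta_j)_{j\le W}$. Taking $h=0$ gives an ordinary network classifier. Taking the $c_j$ small gives small perturbations of the channel $\sigma\circ h$.

**Corollary 4.5 (One bit suffices).** *Let $f\in\mathcal F_d$ satisfy item 4 of Assumption 3.2. For Lebesgue-almost every $\theta$, every admissible model with effect $f$ and response $k_\theta$ is identified. The exceptional set does not depend on $M$ or on the laws of $A$ and $(V,\varepsilon)$.*

*Proof.* Fix $z$ and let $n=7d+1$. The $n$-jets at $z$ of the tanh units span the space of all $n$-jets, which has dimension $\binom{8d+1}{d}$. Indeed, a functional $\sum_\alpha\ell_\alpha\partial^\alpha|_z$ that annihilates every unit satisfies $\sum_\alpha\ell_\alpha w^\alpha\tanh^{(|\alpha|)}(x)=0$ for all $w$ and $x$. No derivative of tanh vanishes identically, so every $\ell_\alpha$ is zero.

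The jets $j_z^nk_\theta$ therefore fill a set with nonempty interior. When $\nabla^2f(z)$ is invertible, the analytic function $\theta\mapsto P_{f,z}(j_z^nk_\theta)$ is thus not identically zero, and its zero set is null. Take the union of these null sets over a countable dense set of such $z$, and apply Theorem 4.2. □

### 4.3 Nonlinear Mixing with Unknown Noise

**Corollary 4.6.** *Consider the models (1) that satisfy items 1, 2 and 4 of Assumption 3.2, with $f\in\mathcal F_d$ and*

$$X=g(Z)+N\in\mathbb R^{d_X}.$$

*Assume that the components of $g$ lie in $\mathcal F_d$ and that its Jacobian has rank $d$ at some point. Assume that $N$ is independent of $(A,V,\varepsilon)$, centered, and has all moments.*

*If two such models give the same law to $(A,X,Y)$, then $\tilde d=d$ and, for an invertible $L$,*

$$\tilde M=LM,\quad\tilde f\circ L=f,\quad\tilde g\circ L=g,\quad(\tilde V,\tilde\varepsilon)\overset d=(LV,\varepsilon),\quad\tilde N\overset d=N.$$

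*Proof.* The feature $b_x(\cdot)=e^{-|\cdot-x|^2}$ has response $k_x(z)=G(g(z)-x)$, where $G(y)=\mathbb E\,e^{-|y+N|^2}$. By Lemma A.1, these responses are of network type in both models.

Let $g$ have rank $d$ at $z$. We claim that the jets $j_z^2k_x$, $x\in\mathbb R^{d_X}$, span all 2-jets. Suppose that a functional $\Lambda$ on 2-jets annihilates them. By the chain rule, there is a polynomial $p$ with $\Lambda(\psi\circ g)=(p(\partial)\psi)(g(z))$ for all smooth $\psi$. Hence $p(\partial)G\equiv0$. The Fourier transform of $G$ is nonzero near the origin, so $p=0$. Since $g$ is an immersion at $z$, every smooth germ at $z$ has the form $\psi\circ g$. Thus $\Lambda=0$.

Consequently, finitely many $b_x$ form a feature that satisfies the linear independence condition of Theorem 4.3(a) at $z$. By analyticity, it satisfies the condition on a dense set. Theorem 4.2 gives (2).

The feature remains informative when any further $b_x$ is appended, and $L$ is fixed by $\tilde M=LM$. Hence $\tilde k_x(Lz)=k_x(z)$ for all $x$ and $z$. Gaussian convolution is injective, so $\tilde g(Lz)+\tilde N\overset d=g(z)+N$. Taking means gives $\tilde g\circ L=g$, and then $\tilde N\overset d=N$. □

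### 4.4 Effects That Are Not Analytic

When the effect has diminishing returns and the instrument has full support, we need neither analyticity nor a critical point.

**Theorem 4.7.** *Consider two models (1) with the same law of $(A,b(X),Y)$, where $A$ has support $\mathbb R^{d_A}$. Suppose that each satisfies items 1 and 2 of Assumption 3.2, has a $C^\infty$ response, and has a $C^\infty$ effect with negative definite Hessian everywhere. If $k$ is informative for $f$, then $\tilde d=d$ and (2) holds.*

## 5 Counterexamples

For $t\in\mathbb R^d$, $s\in\mathbb R$ and $\rho\in\{1,k\}$, define

$$\Phi_\rho(t,s):=\mathbb E\big[e^{is\varepsilon}\,\rho(t+V)\,e^{isf(t+V)}\big]. \tag{6}$$

By (1), $\Phi_1(Ma,s)=\mathbb E[e^{isY}\mid A=a]$ and $\Phi_k(Ma,s)=\mathbb E[b(X)e^{isY}\mid A=a]$. If $k=\alpha+\beta\cdot\nabla f$, differentiating (6) gives

$$\Phi_k=\alpha\Phi_1+(is)^{-1}\beta\cdot\nabla_t\Phi_1\qquad(s\neq0). \tag{7}$$

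Given $\alpha$ and $\beta$, such a bit adds nothing to $\Phi_1$. The next result shows that $\Phi_1$ alone is not enough.

**Proposition 5.1.** *For every $d$ there are two admissible models with $M=\tilde M=I$, binary $X$, nonconstant responses and the same law of $(A,X,Y)$, whose effects are not related by an affine change of variables. The instrument may have full support. In particular, the law of $(A,Y)$ does not identify $f$.*

*Proof.* We construct models with $\Phi_1=\tilde\Phi_1$. We then take $k=\frac12+\beta\cdot\nabla f$ and $\tilde k=\frac12+\beta\cdot\nabla\tilde f$ for a small $\beta\ne0$. By (7), the full observed laws agree. Write $G=e^{isf}$ and $\tilde G=e^{is\tilde f}$.

For $d=1$, let $f(z)=\tanh z$ and $\tilde f(z)=\frac12[\tanh(z-3)+\tanh(z+3)]$. The derivative of $f$ is unimodal and that of $\tilde f$ is not. In the first model put $(V,\varepsilon)=(-U,\tilde f(U))$, where $U$ has density $\tilde f'/2$. Define the second model by exchanging $f$ and $\tilde f$. Then

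$$\Phi_1(t,s)=\frac1{2is}\int G(t-w)\,\tilde G'(w)\,dw=\frac1{2is}\int G'(t-w)\,\tilde G(w)\,dw=\tilde\Phi_1(t,s).$$

The boundary terms cancel because $G(t-w)\tilde G(w)\to1$ at both ends.

For $d\ge2$, let $f(z)=e^{-|z|^2}$ and $\tilde f(z)=f(z_1+\tanh z_2,z_2,\dots,z_d)$. These are not affinely related, because $\log\tilde f$ is not quadratic. In the first model let $(-V,\varepsilon)$ be uniform on $\{(w,y):0<y<\tilde f(w)\}$, and again exchange the roles for the second model. Then

$$\Phi_1(\cdot,s)=\frac{(G-1)*(\tilde G-1)+\int(\tilde G-1)}{is\int\tilde f}.$$

The shear preserves volume, so this expression is symmetric in $f$ and $\tilde f$. Both functions are even, so the first-stage errors are centered. The outcome errors have the same mean, which we subtract in both models. The remaining admissibility conditions are immediate from Lemma A.1. □

Adding the same independent Gaussian perturbation to $(V,\varepsilon)$ in both models preserves the equality. The failure therefore persists with smooth, positive error densities.

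Some nonlinearity of $f$ is also needed for (2). Take $f(z)=z$, $V=V_1+V_2$ with independent summands, and $\varepsilon=-V_2$. The same observed law arises from $\tilde V=V_1$, $\tilde\varepsilon=0$ and the channel $\mathbb E\,K(\cdot\mid z+V_2)$.

## 6 Discussion and Conclusion

Identifying the effect of latent features does not require recovering them. One measurement through an unknown channel, even a binary one, can determine a multivariate nonlinear effect together with the law of the confounding errors. For a linear first stage and under Assumption 3.2, this answers the question about noisy observations left open by InfoIV. It also weakens what is required of an encoder: an informative response is enough.

The results have limits. We do not treat an unknown nonlinear first stage, which the 2SLS version of InfoIV allows in the noiseless case. Our smoothness assumptions are stronger than those of the noiseless theory, and the measurement may depend on the confounder only through $Z$. The critical point in Assumption 3.2 serves to give competing effects an open set of common slopes. We do not know whether an invertible Hessian at an arbitrary point would suffice for $d\ge2$. Finally, these are population results. The proofs use high frequencies and analytic continuation, and they give no estimation rates.

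## References

K. Adusumilli and T. Otsu. Nonparametric instrumental regression with errors in variables. *Econometric Theory*, 34(6), 2018.

Anonymous. Contrastive learning recovers causal features for instrumental variable regression. Manuscript under double-blind review, n.d.

M. Fathi. Stein kernels and moment maps. *Annals of Probability*, 47(4), 2019.

H. Hälvä, S. Le Corff, L. Lehéricy, J. So, Y. Zhu, E. Gassiat, and A. Hyvärinen. Disentangling identifiable features from noisy data with structured nonlinear ICA. *NeurIPS*, 2021.

L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 2nd edition, 1990.

Y. Hu and S. M. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76(1), 2008.

I. Khemakhem, D. P. Kingma, R. P. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.

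W. K. Newey and J. L. Powell. Instrumental variable estimation of nonparametric models. *Econometrica*, 71(5), 2003.

W. K. Newey, J. L. Powell, and F. Vella. Nonparametric estimation of triangular simultaneous equations models. *Econometrica*, 67(3), 1999.

S. Saengkyongam, E. Rosenfeld, P. Ravikumar, N. Pfister, and J. Peters. Identifying representations for intervention extrapolation. *ICLR*, 2024.

S. M. Schennach. Instrumental variable estimation of nonlinear errors-in-variables models. *Econometrica*, 75(1), 2007.

S. M. Schennach. Regressions with Berkson errors in covariates: A nonparametric approach. *Annals of Statistics*, 41(3), 2013.

S. Vollmer, N. Pfister, and S. Weichwald. Identifying causal effects using a single proxy variable. arXiv:2604.09135, 2026.

J. von Kügelgen, J. Ketterer, M. Vollenweider, M. Scholkemper, X. Shen, N. Meinshausen, and J. Peters. Extrapolation guarantees for perturbation modeling under the additive latent shift assumption. arXiv:2504.18522, 2025.

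G. Xu, H. Liu, L. Tong, and T. Kailath. A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing*, 43(12), 1995.

Y. Zhu, L. Gultchin, A. Gretton, M. Kusner, and R. Silva. Causal inference with treatment measurement error: A nonparametric instrumental variable approach. *UAI*, 2022.

# Appendix

## A Theory

### A.1 Network-Type Functions

**Lemma A.1.**

*(a) In Definition 3.1, all derivatives of $\partial_eh-c_e$ also decay rapidly, after narrowing the cone.*

*(b) The class $\mathcal F_d$ is a vector space containing the affine functions and $e^{-|z|^2}$. It is closed under partial differentiation, and under $h\mapsto\mathbb E\,h(\cdot+N)$ when $N$ has all moments.*

*(c) If $G\in\mathcal F_p$ and $h_1,\dots,h_p\in\mathcal F_d$, then $G(h_1,\dots,h_p)\in\mathcal F_d$. The activations listed in Section 3.1 belong to $\mathcal F_1$.*

*Proof.* (a) Cauchy's estimates bound all derivatives of $v=\partial_eh-c_e$ on $\mathbb R^d$. Apply the interpolation inequality $\|v\|_{C^j}\le C\|v\|_{C^0}^{1/2}\|v\|_{C^{2j}}^{1/2}$ on unit balls inside the cone.

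(b) The first sentence is immediate. Closure under differentiation follows from (a) and Cauchy's estimates. Averaging preserves condition 1 of Definition 3.1. For condition 2, take $z$ in a narrower cone and $\eta>0$ small. On the event $|N|\le\eta|z|$, the point $z+N$ lies in the original cone and has norm at least $|z|/2$. The complementary event has rapidly decaying probability, and $\partial_eh$ is bounded.

(c) Write $h=(h_1,\dots,h_p)$. Since $|\operatorname{Im}h(z)|\le C|\operatorname{Im}z|$, the composition satisfies condition 1 on a thinner tube. Let $c\in\mathbb R^p$ be the limit of $\partial_eh$ in a cone around $e$. In that cone, $\partial_e(G\circ h)-c\cdot\nabla G(h)$ decays rapidly. This proves condition 2 if $c=0$.

If $c\ne0$, then $h(re)=rc+O(1)$ as $r\to\infty$. As $h$ is Lipschitz, for large $z$ in a narrow cone around $e$ the point $h(z)$ lies in the cone of $G$ around $c/|c|$, and $|h(z)|\ge|c||z|/2$. Thus $c\cdot\nabla G(h(z))$ converges rapidly to a constant.

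Each listed activation is holomorphic with bounded derivative on $\{|\operatorname{Im}z|<1\}$, and its derivative converges at least exponentially fast at $\pm\infty$. □

### A.2 High-Frequency Expansions

We use the stationary phase theorem (Hörmander, 1990, Theorems 7.7.1 and 7.7.5) in the following form. Let $\psi$ be real and smooth, and let $a\in C_c^\infty(\mathbb R^d)$. If $\psi$ has no critical point on the support of $a$, then $\int ae^{is\psi}=O(s^{-\infty})$, meaning $O(s^{-n})$ for all $n$ as $s\to\infty$. If it has exactly one, $z_0$, which is nondegenerate, then for every $n$

$$\int ae^{is\psi}\,dz=c\,s^{-d/2}e^{is\psi(z_0)}\Big(\sum_{j<n}s^{-j}(L_ja)(z_0)+O(s^{-n})\Big). \tag{8}$$

Here $c\ne0$, $L_0$ is the identity, and $L_j$ is a differential operator of order at most $2j$. The constant and the operators depend only on $\psi$. The same form of expansion holds with $e^{s\psi}$ in place of $e^{is\psi}$ when $a$ is supported near a nondegenerate maximum.

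**Lemma A.2.** *Let $f$ and $k$ be smooth, let $\nabla^2f(z_0)$ be invertible, and put $u=\nabla f(z_0)$. Let $\chi$ be a smooth cutoff with small support that equals one near $z_0$. With $\lambda=i/s$,*

$$\frac{\int\chi\,k\,e^{-(f(z)-u\cdot z)/\lambda}\,dz}{\int\chi\,e^{-(f(z)-u\cdot z)/\lambda}\,dz}=\kappa(u)+\lambda D_1^H\kappa(u)+\lambda^2D_2^H\kappa(u)+O(s^{-3}). \tag{9}$$

*If $\nabla^2f(z_0)$ is negative definite, the same holds with $\lambda=-1/s$.*

*Proof.* For a smooth function $\gamma$ of the slope, let $\langle\gamma\rangle$ be the ratio in (9) with $\gamma(\nabla f)$ in place of $k$. By (8), it has an expansion in powers of $\lambda$ with leading term $\gamma(u)$. The coefficient of $\lambda^j$ is linear in the $2j$-jet of $\gamma$ at $u$.

Let $w=\nabla f(z)-u$. Integration by parts in $z_i$ gives

$$\langle w_i\gamma\rangle=\lambda\langle H_{ij}\,\partial_j\gamma\rangle+O(s^{-\infty}), \tag{10}$$

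because the term containing $\nabla\chi$ has no critical point on its support. This is an oscillatory version of the Stein identity for moment maps (Fathi, 2019).

Taking $\gamma=1$ and $\gamma=w_j$ yields $\langle w_i\rangle=O(s^{-\infty})$ and $\langle w_iw_j\rangle=\lambda H_{ij}+O(s^{-2})$. Hence $\langle\gamma\rangle=\gamma(u)+\lambda D_1^H\gamma(u)+O(s^{-2})$ for every $\gamma$. Using this on the right side of (10), we obtain, up to $O(s^{-3})$,

$$
\begin{aligned}
\langle w_iw_j\rangle&=\lambda H_{ij}+\tfrac12\lambda^2H_{pq}\,\partial_{pq}H_{ij},\\
\langle w_iw_jw_p\rangle&=\lambda^2\,(H_{pq}\,\partial_qH_{ij}+H_{jq}\,\partial_qH_{ip}),\\
\langle w_iw_jw_pw_q\rangle&=\lambda^2\,(H_{ij}H_{pq}+H_{ip}H_{jq}+H_{iq}H_{jp}).
\end{aligned}
$$

Insert these into the fourth-order Taylor expansion of $\kappa$. The remainder has zero 4-jet and contributes $O(s^{-3})$. The result is (9). □

The function $\rho e^{isf}$ need not be integrable. The next lemma shows that, for most slopes, its Fourier transform is nevertheless a continuous function governed by finitely many critical points.

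Fix $\omega\in C_c^\infty(\mathbb R^d)$ equal to one near the origin, and put

$$F_\rho(u,s):=\lim_{\eta\downarrow0}\int\omega(\eta z)\,\rho(z)\,e^{is(f(z)-u\cdot z)}\,dz,\qquad Q(u,s):=\mathbb E\,e^{is(\varepsilon+u\cdot V)}.$$

Our Fourier convention is $\hat h(\xi)=\int h(t)e^{-i\xi\cdot t}dt$.

**Lemma A.3.** *In an admissible model, every nonempty open subset of $\mathbb R^d$ contained in $\nabla f(\mathbb R^d)$ contains an open ball $B$ with the following properties, for $\rho\in\{1,k\}$.*

1. *For $u\in B$, the solutions of $\nabla f(z)=u$ form finitely many distinct smooth branches $z_1(u),\dots,z_r(u)$, with $r\ge1$ and invertible Hessians. Their Legendre transforms satisfy $\varphi_1>\dots>\varphi_r$ on $B$.*
2. *The limit $F_\rho$ exists locally uniformly on $B\times(0,\infty)$. For fixed $u\in B$ and small cutoffs $\chi_j$ around $z_j(u)$,*
$$F_\rho(u,s)=\sum_{j=1}^r\int\chi_j\,\rho\,e^{is(f(z)-u\cdot z)}\,dz+O(s^{-\infty}). \tag{11}$$
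3. *For $s>0$, the distributional Fourier transform of $\Phi_\rho(\cdot,s)$ is a continuous function on $sB$, given by*
$$\hat\Phi_\rho(su,s)=Q(u,s)\,F_\rho(u,s). \tag{12}$$
4. *$Q$ is nonzero on a dense open set, and $QF_1$ is nonzero on a nonempty open subset of $B\times(0,\infty)$.*

*These properties pass to smaller balls.*

*Proof.* By Lemma A.1(a) and compactness of the sphere, finitely many open cones $C_e$ cover $\mathbb R^d\setminus\{0\}$ such that $\partial_ef-c_e$, $\partial_ek$ and all their derivatives decay rapidly in $C_e$. The limiting slopes of $k$ are zero because $k$ is bounded.

By Sard's theorem, the given open set contains a regular value $u_0$ of $\nabla f$ with $u_0\cdot e\ne c_e$ for each of these directions. There are then a ball $B$ around $u_0$ and constants $R,c>0$ such that

$$|\partial_ef(z)-u\cdot e|\ge c\qquad(u\in B,\ z\in C_e,\ |z|\ge R). \tag{13}$$

All solutions of $\nabla f(z)=u$ thus lie in $\{|z|<R\}$. Compactness and the inverse function theorem give the branches, after shrinking $B$. For $j\ne l$ we have $\nabla(\varphi_j-\varphi_l)=z_j-z_l\ne0$. We can therefore pass to a ball on which the $\varphi_j$ are strictly ordered. This proves item 1.

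Choose a smooth partition $1=\chi_0+\sum_e\chi_e$. Here $\chi_0$ has compact support, and $\chi_e$ is supported in $C_e\cap\{|z|>R\}$ and is homogeneous of degree zero for large $|z|$. Put

$$a_\eta(z)=\omega(\eta z)\chi_e(z)\rho(z),\qquad Ta=-\partial_e\Big(\frac a{\partial_ef-u\cdot e}\Big).$$

Integrating by parts $n$ times gives

$$\int a_\eta\,e^{is(f-u\cdot z)}\,dz=(is)^{-n}\int(T^na_\eta)\,e^{is(f-u\cdot z)}\,dz.$$

On the support of $\chi_e$, the $j$th derivative along $e$ of each of $\omega(\eta z)$, $\chi_e$, $\rho$ and $(\partial_ef-u\cdot e)^{-1}$ is $O(|z|^{-j})$. This is uniform in $\eta\in(0,1]$ and $u\in B$, by (13). Hence $T^na_\eta=O(|z|^{-n})$ uniformly. For $n>d$, the integral therefore converges locally uniformly as $\eta\downarrow0$, and its limit is $O(s^{-n})$. The part of the $\chi_0$ integral away from the critical points is $O(s^{-\infty})$. This proves item 2.

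In (6), replace $\rho(z)$ by $\omega(\eta z)\rho(z)$. The resulting function of $t$ is integrable, and its Fourier transform at $su$ is $Q(u,s)$ times the integral that defines $F_\rho$. As $\eta\downarrow0$, these functions converge to $\Phi_\rho(\cdot,s)$ boundedly and pointwise, hence as tempered distributions. Item 3 now follows from item 2.

The exponential moment makes $Q$ real-analytic on $\mathbb R^{d+1}$, and $Q(u,0)=1$. So its zero set is nowhere dense. By (8) and (11),

$$s^{d/2}F_1(u,s)=\sum_jc_je^{-is\varphi_j(u)}+o(1),\qquad c_j\ne0.$$

A finite sum of exponentials with distinct real frequencies tends to zero as $s\to\infty$ only if all its coefficients vanish, as one sees by averaging against each exponential. Thus the continuous function $F_1$ is not identically zero, which proves item 4. □

### A.3 Proof of Theorem 4.2

**Step 1: the first stage.** For real $s$, the function $\rho e^{isf}$ is bounded and holomorphic on a tube. Hence $\Phi_\rho(\cdot,s)$ is real-analytic. The observed laws agree, so

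$$\Phi_\rho(Ma,s)=\tilde\Phi_\rho(\tilde Ma,s) \tag{14}$$

for almost every $a$ under the law of $A$. Here and below, $\tilde\Phi_k$ and $\tilde F_k$ are formed with $\tilde k$. By continuity, (14) holds on the support of $A$, and by analyticity it holds for all $a$.

Let $v\in\ker\tilde M$. Since $M$ is onto, (14) shows that $\Phi_1(\cdot,s)$ is constant in the direction $Mv$. By item 4 of Assumption 3.2, the range of $\nabla f$ has nonempty interior, so Lemma A.3 provides a ball $B$. Taking Fourier transforms gives $(u\cdot Mv)\,QF_1=0$ on $B\times(0,\infty)$. Item 4 of the lemma forces $Mv=0$.

By symmetry, $\ker M=\ker\tilde M$. Hence $\tilde d=d$ and $\tilde M=LM$ with $L$ invertible. Replacing $\tilde Z$ by $L^{-1}\tilde Z$ preserves admissibility. We may therefore assume that $\tilde M=M$ and $\Phi_\rho=\tilde\Phi_\rho$.

**Step 2: common slopes.** We claim that the ranges of $\nabla f$ and $\nabla\tilde f$ share a nonempty open set. For $d\ge2$, both contain a neighborhood of zero by the inverse function theorem.

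For $d=1$, the equality $\Phi_1=\tilde\Phi_1$ gives $\mu(t):=\mathbb Ef(t+V)=\mathbb E\tilde f(t+\tilde V)$. The function $f''$ is nonzero, and it is integrable by Lemma A.1(a). The Fourier transform of $\mu''$ is $\widehat{f''}(\xi)\,\mathbb Ee^{i\xi V}$. This is not identically zero, because the second factor is nonzero on a dense set. So $\mu'$ is continuous and nonconstant. Its values are averages of $f'$ and also of $\tilde f'$, and therefore lie in both intervals $f'(\mathbb R)$ and $\tilde f'(\mathbb R)$. This proves the claim.

Applying Lemma A.3 twice, we obtain a ball $B$ on which its conclusions hold for both models.

**Step 3: removing the error laws.** By (12), $QF_1=\tilde Q\tilde F_1$ and $QF_k=\tilde Q\tilde F_k$. Therefore $Q\,(F_k\tilde F_1-F_1\tilde F_k)=0$. Since $Q$ is nonzero on a dense set, continuity gives

$$F_k\tilde F_1=F_1\tilde F_k\qquad\text{on }B\times(0,\infty). \tag{15}$$

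**Step 4: isolating one pair of branches.** Fix $u\in B$. Write the $j$th term of (11) for $\rho=1$ as $s^{-d/2}e^{-is\varphi_j(u)}a_j(s)$. By (8), $a_j$ has an expansion in powers of $1/s$ with nonzero leading term. Let $R_j(s)$ be the ratio (9) for that branch. Then (15) becomes

$$\sum_{j,l}e^{-is(\varphi_j(u)+\tilde\varphi_l(u))}\,a_j(s)\,\tilde a_l(s)\,\big(R_j(s)-\tilde R_l(s)\big)=O(s^{-\infty}).$$

Group the terms by frequency. Apply the fact about exponential sums from the proof of Lemma A.3 successively to the coefficients of $1$, $s^{-1}$ and $s^{-2}$. It follows that the total amplitude at each frequency is $O(s^{-3})$.

The largest frequency, $\varphi_1(u)+\tilde\varphi_1(u)$, occurs only for $j=l=1$. Hence $R_1-\tilde R_1=O(s^{-3})$. Let $\kappa,H$ and $\tilde\kappa,\tilde H$ refer to these first branches. Lemma A.2 gives, on all of $B$,

$$\tilde\kappa=\kappa,\qquad D_1^{\tilde H}\kappa=D_1^H\kappa,\qquad D_2^{\tilde H}\kappa=D_2^H\kappa. \tag{16}$$

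**Step 5: the effect and the response.** The set $z_1(B)$ is open, so rigid points are dense in it. By (16) and continuity, $\tilde H=H$ on $B$. Thus $\tilde\varphi_1(u)=\varphi_1(u)+c\cdot u-c'$ for some $c\in\mathbb R^d$ and $c'\in\mathbb R$. Differentiating gives $\tilde z_1=z_1+c$. By (3) and (16),

$$\tilde f(z+c)=f(z)+c',\qquad\tilde k(z+c)=k(z) \tag{17}$$

on $z_1(B)$. By analyticity, (17) holds on $\mathbb R^d$.

**Step 6: the error law.** By (17), $\tilde\Phi_1$ is the function (6) formed from $f$ and the errors $(\tilde V-c,\tilde\varepsilon+c')$. The proof of (12) does not use centering. It therefore shows that these errors and $(V,\varepsilon)$ have the same characteristic function at $(su,s)$ whenever $u\in B$, $s>0$ and $F_1(u,s)\ne0$. Such points form a nonempty open set. Both characteristic functions are analytic, so the two laws coincide. Taking means gives $c=0$ and $c'=0$. Undoing the change of coordinates from Step 1 yields (2). □

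### A.4 Proof of Theorem 4.3

**(a)** The first equation of (5) says that $H(u)-\tilde H(u)$ is orthogonal to the Hessian of every component of $\kappa$. If these Hessians span the symmetric matrices, the difference is zero.

For the second claim, let $S$ be symmetric with $S_{ij}\partial_{ij}\kappa(u)=0$. By the chain rule, $(H^{-1}SH^{-1})_{pq}\,\partial_{pq}k(z)$ is a linear combination of the vectors $\partial_pk(z)$. Linear independence gives $S=0$.

**(b)** We keep $f$ fixed and regard (5) as two equations for the two unknown functions $\kappa$ and $\tilde\varphi$. We show that solutions with $\tilde H(u)\ne H(u)$ have too few free derivatives to produce a generic $n$-jet of $\kappa$.

*Choice of coordinates.* Take such a solution, and assume for now that $\nabla^2\kappa(u)\ne0$. With all matrices evaluated at $u$, the polynomial

$$\zeta\mapsto\big(\zeta^\top(H-\tilde H)\zeta\big)\,\big(\zeta^\top\tilde H\,\nabla^2\kappa\,\tilde H\zeta\big)$$

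is nonzero and has degree four. It is therefore nonzero at some $\zeta\in\{0,\dots,4\}^d$.

For each nonzero point $\zeta$ of this grid, fix an invertible matrix $C_\zeta$ with first row $\zeta^\top$. Under the change of coordinates $u\mapsto C_\zeta u$, the matrix $H$ becomes $C_\zeta HC_\zeta^\top$, and likewise for $\tilde H$. The expressions (4) are invariant. Thus, in one of finitely many fixed coordinate systems, we have at $u$

$$H_{11}\ne\tilde H_{11},\qquad\tau:=(\tilde H\,\nabla^2\kappa\,\tilde H)_{11}\ne0.$$

*Solving for the highest derivatives.* By (5), the following equations hold near $u$:

$$\partial_1^2\big[(H-\tilde H)_{ij}\,\partial_{ij}\kappa\big]=0,\qquad D_2^H\kappa-D_2^{\tilde H}\kappa=0. \tag{18}$$

Both have order four in $(\kappa,\tilde\varphi)$ and are affine in the fourth derivatives. We have

$$\partial_{pq}\tilde H=-\tilde H\,(\partial_{pq}\nabla^2\tilde\varphi)\,\tilde H+\text{terms involving derivatives of }\tilde\varphi\text{ of order at most three}.$$

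The coefficient matrix of $(\partial_1^4\kappa,\partial_1^4\tilde\varphi)$ in (18) is therefore

$$\begin{pmatrix}H_{11}-\tilde H_{11}&\tau\\[2pt]\tfrac18(H_{11}^2-\tilde H_{11}^2)&\tfrac14\tilde H_{11}\tau\end{pmatrix},\qquad\text{with determinant}\quad\Delta=-\tfrac18\,\tau\,(H_{11}-\tilde H_{11})^2\ne0.$$

Hence (18) can be written near $u$ in Cauchy–Kovalevskaya form,

$$(\partial_1^4\kappa,\partial_1^4\tilde\varphi)=\Psi\big(\,\cdot\,;\ \partial^\gamma\kappa,\partial^\gamma\tilde\varphi:\ |\gamma|\le4,\ \gamma_1\le3\big). \tag{19}$$

The map $\Psi$ is rational in the listed derivatives. Its coefficients are smooth functions determined by $f$ and the coordinate system, and it divides only by powers of $\Delta$ and $\det\nabla^2\tilde\varphi$.

*Counting derivatives.* Differentiating (19) expresses each derivative $\partial^\alpha(\kappa,\tilde\varphi)$ with $\alpha_1\ge4$ through derivatives of order at most $|\alpha|$ whose first index is smaller than $\alpha_1$. By induction on $\alpha_1$, the jet $j_u^n\kappa$ is a fixed rational function of the numbers

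$$\partial^\gamma\kappa(u),\quad\partial^\gamma\tilde\varphi(u),\qquad|\gamma|\le n,\quad\gamma_1\le3.$$

The jet has $J=\binom{n+d}{d}$ coordinates. For $n=7d+1$, the number of arguments is at most

$$8\binom{n+d-1}{d-1}=\frac{8d}{n+d}\,J<J.$$

Any $J$ rational functions in fewer than $J$ variables are algebraically dependent. So $j_u^n\kappa$ is a zero of a nonzero polynomial that depends only on $f$, $z$ and $\zeta$.

Express these finitely many polynomials in the original coordinates and multiply them. Multiply also by $\|\nabla^2\kappa(u)\|_F^2$, which covers the case set aside at the start. The product is a nonzero polynomial that vanishes whenever rigidity fails. Finally, $j_z^nk\mapsto j_u^n\kappa$ is a linear isomorphism determined by $f$. Composing with it gives $P_{f,z}$. □

### A.5 Proof of Theorem 4.7

The functions $\Phi_\rho$ are continuous and $A$ has full support, so (14) holds for all $a$. By uniqueness of Fourier transforms, the two models agree, for every $a$, on the conditional law of $Y$ and on the vector measure $\mathbb E[b(X)\mathbf 1\{Y\in\cdot\}\mid A=a]$.

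The map $\nabla f$ is a diffeomorphism onto a connected open set $\mathcal U$. For $u\in\mathcal U$, the strictly concave function $f(z)-u\cdot z$ attains its maximum, so it is at most $C-c|z|$ for some $C$ and $c>0$. Conversely, a finite concave function with integrable exponential tends to $-\infty$ and attains its maximum. Thus, for $s>0$, the integral $\int e^{s(f-u\cdot z)}dz$ is finite exactly when $u\in\mathcal U$.

Fubini's theorem gives

$$\int\mathbb E\big[\rho(t+V)\,e^{s(f(t+V)+\varepsilon-u\cdot t)}\big]\,dt=\mathbb E\big[e^{s(\varepsilon+u\cdot V)}\big]\int\rho(z)\,e^{s(f(z)-u\cdot z)}\,dz. \tag{20}$$

For $\rho=1$ this holds in $(0,\infty]$ for all $u$ and $s>0$. For $u\in\mathcal U$ and small $s>0$, it holds with finite values for both choices of $\rho$.

Suppose that the law of $f(t+V)+\varepsilon$ were constant in $t$ along a nonzero direction. For $\rho=1$, the integrand on the left of (20) would then be a positive multiple of an exponential on every line in that direction, and could not be integrable. As in Step 1 of Section A.3, it follows that $\ker M=\ker\tilde M$, and we may assume $\tilde M=M$.

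The left side of (20) is now the same in both models. For $\rho=1$, it is finite for some $s>0$ exactly when $u\in\mathcal U$. Hence $\tilde{\mathcal U}=\mathcal U$. Dividing the two versions of (20) shows that, for $u\in\mathcal U$ and small $s>0$,

$$\frac{\int k\,e^{s(f-u\cdot z)}\,dz}{\int e^{s(f-u\cdot z)}\,dz}=\frac{\int\tilde k\,e^{s(\tilde f-u\cdot z)}\,dz}{\int e^{s(\tilde f-u\cdot z)}\,dz}.$$

Both sides are analytic in $s>0$, so they agree for all $s>0$. As $s\to\infty$, the relative contribution from outside a neighborhood of the maximizer is exponentially small. Lemma A.2 with $\lambda=-1/s$ therefore gives (16) on all of $\mathcal U$.

Rigid points are dense, so $\tilde H=H$ on $\mathcal U$. Since $\mathcal U$ is connected, $\tilde\varphi-\varphi$ is affine. This gives (17) on $\mathbb R^d$.

Finally, (20) shows that the moment generating functions of $(V,\varepsilon)$ and $(\tilde V-c,\tilde\varepsilon+c')$ agree at $(su,s)$ for $u$ in a small ball of $\mathcal U$ and small $s>0$. These points form an open subset of a ball around the origin on which both functions are analytic. The two laws therefore coincide, and centering gives $c=0$ and $c'=0$. □
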